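# LoRA for Many Tokens: How Many Class Tokens Can Each Block Steer?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many class tokens can one low-rank adapter steer at once? Recent work recommends the output block of attention because it can move a single class token in any direction. An adapter is shared by all inputs, so we count the inputs whose $C$ outputs it can move independently. We determine this capacity for all four blocks of a generic attention layer with width $d$ and $H$ heads, at every rank $r$. The output block always has the smallest capacity, exactly $r$ when $r<C$. The key block always has the largest, and meets the parameter-count bound once $Hr\ge C$. For the value block we give an exact criterion, with a closed form outside explicit exceptional intervals. When the whole token is prescribed, its capacity jumps from $r$ to $\lfloor 2r-r^2/d\rfloor$ as the rank reaches the head dimension. At ViT-B dimensions, a rank-one value adapter can give 76 inputs arbitrary ten-dimensional logits, while a rank-one output adapter can do so for one.

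## 1 Introduction

Does control over one token extend to control over many? *LoRA in the Right Place* (Anonymous, n.d.), which we call LRP, ranks the attention blocks by sensitivity as $W_O\ge W_V\gg W_Q\approx W_K$. Its Theorem 5 separates the first two by controllability. An update of $W_O$ can send a chosen token anywhere, whereas an update of $W_V$ moves it only within the row space of $W_O$.

That comparison leaves out two kinds of sharing. A LoRA update (Hu et al., 2022) acts on the concatenation of all heads, and the concatenated $W_O$ is generically invertible. The same update must also serve every input. With one token, neither the rank constraint nor the division into heads has any effect on the reachable outputs.

We therefore pose the controllability question for $N$ class tokens. An output adapter writes all of its changes into one $r$-dimensional subspace. A value adapter passes through $H$ different attention patterns, and query and key adapters pass through Jacobians that vary with the input. We compute exactly what these differences are worth. Under this criterion the key block is first, the output block is last, and the query–value pair can beat the output–value pair.

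## 2 Related Works

**Expressivity and Capacity of Adapters.** Zeng & Lee (2024) give ranks sufficient to reproduce a target network. Jang et al. (2024) show that linearized LoRA has solutions of rank $O(\sqrt{NC})$, and Steele (2026) bounds memorization by the dimension of the set of rank-$r$ matrices. Neither bound distinguishes blocks of equal shape. Conangla Planes (2026) bounds the error of query and key adapters in approximating a target attention function. Stepanyants et al. (2026) analyze winner-take-all storage in an adapter on the last MLP projection. Tan et al. (2026) find empirically that storage depends on placement. Mahdavi et al. (2024) study memorization when all attention weights are free, and we borrow their idea of saturating the softmax to separate groups of examples. We know of no earlier exact capacities for the separate blocks of multi-head attention.

**Generic Ranks and Real Solutions.** The closest algebraic problem is the generic rank of a sum of Kronecker products (Gesmundo et al., 2022). Our tools are Rado's transversal theorem (Rado, 1942; Perfect, 1969), Schofield's (1992) formula for general quiver representations, and a dimension count of Reineke (2022). For real targets we use the Schubert lower bounds of Matszangosz (2019) and Fehér & Matszangosz (2020), and the rank-doubling argument of Blekherman & Teitler (2015).

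## 3 Steering Capacity: Block Selection for Many Tokens

### 3.1 Problem Formulation

Let $d=Hk$, where $k$ is the head dimension, and let $1\le r,C\le d$. Split $W_Q,W_K,W_V\in\mathbb R^{d\times d}$ into $H$ column blocks and $W_O$ into $H$ row blocks. Fix a readout $R\in\mathbb R^{d\times C}$ and put $P_h=W_O^hR\in\mathbb R^{k\times C}$. The case $C=d$ prescribes the whole token, as in LRP.

Input $X_i\in\mathbb R^{n\times d}$ has its class token $x_i^\top$ as first row. Define

$$w_{ih}=W_K^h(W_Q^h)^\top x_i/\sqrt k,\qquad b_{ih}=X_i^\top\operatorname{softmax}(X_iw_{ih}).$$

Let $B_h\in\mathbb R^{N\times d}$ have rows $b_{ih}^\top$. The outputs at the $N$ class tokens are

$$F=\sum_{h=1}^H B_hW_V^hP_h\in\mathbb R^{N\times C}.$$

An adapter adds $\Delta=UA$ to a block, where $U\in\mathbb R^{d\times r}$ and $A=[A_1,\dots,A_H]\in\mathbb R^{r\times d}$. A block *steers* the $N$ tokens if the reachable changes in $F$ contain a nonempty open set. Its *capacity*, written $N_Q,N_K,N_V$ or $N_O$, is the largest $N$ that it steers for almost all weights, readouts and inputs. For a pair of blocks, each receives rank $r$.

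Above capacity, the reachable set has measure zero for **all** weights and inputs (Lemma 7). We assume $n\ge H+C+1$. For results on $W_V$ and $W_O$ alone, $n\ge H+1$ suffices.

### 3.2 Ranking the Blocks by Capacity

**TL;DR.** *At every rank, $N_O\le N_Q\le N_K$ and $N_O\le N_V\le N_K$. With one head, $N_O=N_V$ and $N_Q=N_K$.*

#### 3.2.1 A Toy Example

Take $d=C=H=4$, $k=1$, $r=2$ and $N=3$, with $W_O=R=I$. An output adapter changes $F$ by a matrix of rank at most two, so it misses almost every target $Y=[y_1,\dots,y_4]$.

A value adapter needs a plane $\operatorname{col}U\subset\mathbb R^4$ with $y_h\in B_h\operatorname{col}U$ for all $h$. Generically, this says that $\operatorname{col}U$ meets each plane $B_h^{-1}(\mathbb Ry_h)$ nontrivially. Projectively, it is Schubert's problem of finding a line that meets four given lines.

That problem has two solutions, which are real on one open set of configurations and non-real on another. Both cases occur for generic $B_h$, because a projective map can move four generic lines to pass through the four points $\ker B_h$. So the value block steers three tokens at rank two, although it also misses an open set of targets.

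#### 3.2.2 The Linear Blocks

**Proposition 1 (Output Block).** *$N_O=r$ if $r<C$, and $N_O=d$ if $r\ge C$.*

For the value block, put $\kappa=\min(k,C)$. We may assume $r\le H\kappa$, since projecting the rows of $\Delta$ onto $\bigoplus_h\operatorname{col}P_h$ does not change $F$. Define

$$\Phi=\begin{cases}\dfrac{r(d+H\kappa-r)}{C},&Hr\ge C,\\[3mm]\min\left\{\dfrac{r(d+H\kappa-r)}{C},\ \dfrac{r(d-Hr)}{C-Hr},\ Hr\right\},&Hr<C,\end{cases}$$

and the following sets of positive ratios:

$$\mathcal S=\{t: t\le1,\ t=H,\text{ or }t^2\le H(t-1)\},\qquad \mathcal K_m=\{t: t=m^{\pm1}\text{ or }t+1/t\le m\}.$$

Call the dimensions *regular* if $C/k\in\mathcal S$ and the applicable condition below holds.

| Regime | Range | Condition |
|---|---|---|
| I | $Hr<C$ and $(H-1)r<C-k$ | $(C-Hr)/(k-r)\in\mathcal S$ |
| II | $Hr<C$ and $(H-1)r\ge C-k$ | $C\le k$ or $(C-k)/r\in\mathcal K_{H-1}$ |
| III | $Hr\ge C$ and $\min(r,C)\le k$ | $C/r\in\mathcal K_H$ |
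| IV | $\min(r,C)>k$ | $r/k\in\mathcal S$ |

With many heads, only ratios near the ends of their ranges are excluded. For $H=12$, we have $\mathcal S\supset[1.11,10.89]$ and $\mathcal K_{12}\supset[0.084,11.91]$.

**Theorem 2 (Value Block).** *We have $N_V\ge r$.*

*(a) Take generic complex $P_h$ and $A_h$. An integer $N>r$ satisfies $N\le N_V$ if and only if every subspace $L\subseteq\mathbb C^C$ satisfies*

$$N\dim L\le r\sum_h\dim P_hL+\min\{d-r,\,H(N-r)\}\,\dim\sum_hA_hP_hL.\tag{1}$$

*(b) We have $N_V\le\lfloor\Phi\rfloor$, with equality for regular dimensions. In particular, for $C=d$,*

$$N_V=\begin{cases}r,&r<k,\\ \lfloor 2r-r^2/d\rfloor,&r=k\ \text{ or }\ r(d-r)\ge dk.\end{cases}$$

Part (a) covers all dimensions and can be decided by Schofield's finite recursion on dimension vectors. Appendix B shows that regularity cannot be dropped from (b).

#### 3.2.3 The Blocks Inside the Softmax

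**Theorem 3 (Query and Key Blocks).** *Read a fraction with nonpositive denominator as $+\infty$. Then*

$$N_Q=\left\lfloor\min\left\{\frac{r(2d-r)}{C},\frac{r(d-r)}{C-r}\right\}\right\rfloor,\qquad N_K=\left\lfloor\min\left\{\frac{r(2d-r)}{C},\frac{r(d-r)}{C-Hr}\right\}\right\rfloor.$$

The difference comes from what each input probes. A query update is applied to one vector, the class token. A key update is applied to $H$ vectors, one query per head.

#### 3.2.4 $W_V$ vs. $W_O$: Which Targets Are Reached?

LRP's criterion asks for arbitrary targets, which is more than an open set. The advantage of the value block survives this stronger demand.

**Theorem 4 (Arbitrary Targets).** *For almost all weights, readouts and inputs:*

*(a) If $N\le N_V$ at rank $r$, a value adapter of rank at most $2r$ reaches every target.*

*(b) If the dimensions are regular, $Hr\ge C$ and $NC\le rd$, a value adapter of rank at most $r$ reaches every target. It suffices to freeze a generic $A$ and solve a linear system for $U$.*

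*(c) If the dimensions are regular, $C=d$, the integers $k,r,N$ are even, and $N\le N_V$, a value adapter of rank at most $r$ reaches almost every real target.*

The toy example shows that (c) can fail without the parity assumption.

### 3.3 Comparison with Sensitivity-Based Selection

**Corollary 5 (Ranking).** *For all dimensions, $N_O\le N_Q\le N_K$ and $N_O\le N_V\le N_K$. If $H=1$, then $N_O=N_V$ and $N_Q=N_K$.*

LRP also recommends the output–value pair over the query–value pair. Write $N_V(r,C)$ to display the rank and the number of outputs.

**Theorem 6 (Two Blocks).** *We have $N_{QV}\ge N_Q+N_V$. If $r<C$, then $N_{OV}\le r+N_V(r,C-r)$.*

Adding a query adapter thus contributes at least its own full capacity. Adding an output adapter at best removes $r$ inputs and $r$ outputs from the problem.

## 4 Capacities at ViT-B/16 Dimensions

Table 1 evaluates the formulas for $d=768$, $H=12$, $k=64$ and $n=197$. It uses the ranks of LRP and the class counts of SVHN and CIFAR-100. The dimensions in every row are regular, and no training is involved.

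*Table 1: Number of class tokens steered by one layer.*

| $C$ | $r$ | $N_O$ | $N_Q$ | $N_V$ | $N_K$ | $N_{OV}$ | $N_{QV}$ |
|---|---|---|---|---|---|---|---|
| 10 | 1 | 1 | 85 | 88 | 153 | ≤ 98 | ≥ 173 |
| 10 | 2 | 2 | 191 | 177 | 306 | ≤ 217 | ≥ 368 |
| 10 | 4 | 4 | 509 | 353 | 612 | ≤ 561 | ≥ 862 |
| 10 | 8 | 8 | 1222 | 704 | 1222 | ≤ 3144 | ≥ 1926 |
| 100 | 1 | 1 | 7 | 8 | 8 | ≤ 9 | ≥ 15 |
| 100 | 2 | 2 | 15 | 19 | 20 | ≤ 22 | ≥ 34 |
| 100 | 4 | 4 | 31 | 48 | 58 | ≤ 52 | ≥ 79 |
| 100 | 8 | 8 | 66 | 96 | 122 | ≤ 140 | ≥ 162 |

Neither $W_Q$ nor $W_V$ dominates the other. The bounds prove $N_{QV}>N_{OV}$ in seven rows and leave one undecided.

For whole tokens, the value capacity is 63 at rank 63 and 122 at rank 64. By Theorem 4(c), almost every target for those 122 tokens is reachable. An output adapter needs rank 122 to do the same.

## 5 Conclusion

Once one adapter must serve many inputs, controllability ranks the output block last and the key block first. Our results concern prescribed outputs of a single layer, and the lower bounds assume generic, unnormalized inputs. They do not address conditioning, optimization or test accuracy. They are therefore compatible with the empirical success of output tuning in LRP, but they show that greater steering capacity within a layer cannot be its explanation.

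# Appendix

## A Preliminaries and Proof for Proposition 1

Let $T=\{\dot UA+U\dot A\}$ be the space of first-order changes of an adapter.

**Lemma 7.** *Suppose the derivative of $F$ along $T$ is onto for some weights, readout, inputs and $(U,A)$. Then it is onto for almost all of them, and the capacity is at least $N$. Otherwise the reachable set always has measure zero. The same holds for pairs of blocks.*

*Proof.* The substitution $W\mapsto W+UA$ lets us choose the adapted weights and $(U,A)$ independently. Jacobian minors are real analytic, so a minor that is nonzero somewhere is nonzero almost everywhere. Fubini's theorem and the submersion theorem give the first claim. If the derivative is never onto, every reachable output is a critical value, and Sard's theorem applies. ∎

Let $\Sigma_{ih}$ be the covariance of the tokens of $X_i$ under the attention weights of head $h$. Differentiating the softmax gives

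$$\dot b_{ih}=\Sigma_{ih}\dot w_{ih}.\tag{A.1}$$

**Clustered inputs.** Suppose $w_{i1},\dots,w_{iH}$ are independent, as they are generically. Choose $e_{ih}$ with $\langle w_{ig},e_{ih}\rangle=\delta_{gh}$. Build $X_i$ from $x_i$, one nonempty cluster of tokens $te_{ih}+z$ for each head, and zero padding. The offsets $z$ stay fixed as $t\to\infty$.

Head $h$ puts mass $O(e^{-t})$ outside its cluster, and its relative weights inside the cluster do not depend on $t$. All tokens have norm $O(t)$. So $b_{ih}$ and $\Sigma_{ih}$ equal the mean and covariance within the cluster, up to $O(t^2e^{-t})$.

**Lemma 8.** *A nonzero polynomial $g$ in $(B_1,\dots,B_H)$ is nonzero for almost all weights and inputs.*

*Proof.* Use one token per cluster, with offsets $z=(z_{ih})$ satisfying $g(z)\ne0$. Then, for some $M$,

$$g(B)=\pi(t)+O(t^Me^{-t}),\qquad \pi(t)=g(te+z).\tag{A.2}$$

The polynomial $\pi$ is nonzero because $\pi(0)\ne0$. Hence $g(B)\ne0$ for large $t$, and analyticity finishes the proof. ∎

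The $B_h$ do not depend on $W_V$, $W_O$ or $R$. For the value and output blocks, we may therefore treat the $B_h$ and $P_h$ as independent generic matrices.

*Proof of Proposition 1.* The change in $F$ is $Z\Delta R$, where $Z=[B_1W_V^1,\dots,B_HW_V^H]$. Generically, $Z$ has rank $\min(N,d)$ and $R$ has rank $C$. If $N>d$, the changes lie in a proper subspace. If $N\le d$, they are exactly the $N\times C$ matrices of rank at most $r$. This set has interior if and only if $r\ge\min(N,C)$. ∎

## B Proof for Theorem 2

If $N\le r$, choose $U$ so that every $B_hU$ has full row rank. The matrices $B_hUA_h$ are then arbitrary. The stacked matrix $P=W_OR$ has rank $C$, so every target is reachable and $N_V\ge r$.

For a subspace $L\subseteq\mathbb C^C$, write

$$\ell=\dim L,\qquad p=\sum_h\dim P_hL,\qquad v=\dim\sum_hA_hP_hL.$$

### B.1 The subspace criterion

For dimension vectors $\alpha,\beta$ of an acyclic quiver, let

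$$\langle\alpha,\beta\rangle=\sum_x\alpha_x\beta_x-\sum_{x\to y}\alpha_x\beta_y.$$

Let $\hom(\alpha,\beta)$ and $\operatorname{ext}(\alpha,\beta)$ be the generic, and hence minimal, dimensions of $\operatorname{Hom}$ and $\operatorname{Ext}^1$ between complex representations. Schofield (1992, Theorem 5.4) proves that $\operatorname{ext}(\alpha,\beta)=\max_{\alpha'}(-\langle\alpha',\beta\rangle)$. Here $\alpha'$ ranges over the dimension vectors of subrepresentations of a generic representation of dimension $\alpha$. Since $\hom-\operatorname{ext}=\langle\alpha,\beta\rangle$,

$$\hom(\alpha,\beta)=\max_\gamma\langle\gamma,\beta\rangle,\tag{B.1}$$

where $\gamma$ ranges over the dimension vectors of its quotients.

**Lemma 9.** *Let $0\le u\le d$ and $u<N$, and put $\rho=\min\{d-u,H(N-u)\}$. Split $B_h=[B_h',B_h'']$ after column $u$. For generic $B_h,A_h,P_h$, the linear map*

$$(S_1,\dots,S_H,E)\mapsto\sum_h(B_h'S_h+B_h''EA_h)P_h,$$

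*where $S_h$ is $u\times k$ and $E$ is $(d-u)\times r$, is onto if and only if $N\ell\le up+\rho v$ for every $L$.*

*Proof.* Generic ranks agree over $\mathbb R$ and $\mathbb C$, so work over $\mathbb C$. A matrix $\Lambda\in\mathbb C^{N\times C}$ annihilates the image exactly when

$$B_h'^\top\Lambda P_h^\top=0\ \text{ for all }h,\qquad\sum_hB_h''^\top\Lambda P_h^\top A_h^\top=0.\tag{B.2}$$

Consider the quiver with arrows $\infty\to h\to0$ for $h=1,\dots,H$. Let $\mathcal A$ be the representation

$$\mathbb C^r\xrightarrow{A_h^\top}\mathbb C^k\xrightarrow{P_h^\top}\mathbb C^C,$$

of dimension $\alpha=(r;k,\dots,k;C)$. Define a second representation by

$$\mathcal B_0=\mathbb C^N,\qquad\mathcal B_h=\ker B_h'^\top,\qquad\mathcal B_\infty=\Big\{(y_h)\in\bigoplus_h\mathcal B_h:\sum_hB_h''^\top y_h=0\Big\},$$

with coordinate projections and inclusions as its maps. A morphism $\mathcal A\to\mathcal B$ is determined by its component $\Lambda$ at $0$, and it exists exactly when (B.2) holds.

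For generic $B_h$, the dimension of $\mathcal B$ is

$$\beta=\big(H(N-u)-\rho;\ N-u,\dots,N-u;\ N\big).$$

Conversely, in a generic representation of dimension $\beta$, the maps $\mathcal B_h\to\mathcal B_0$ and $\mathcal B_\infty\to\bigoplus_h\mathcal B_h$ are injective. Their images have codimensions $u$ and $\rho\le d-u$, so they are kernels of the form above. The map in the lemma is therefore generically onto exactly when $\hom(\alpha,\beta)=0$.

Direct substitution gives

$$\langle\gamma,\beta\rangle=N\gamma_0-u\sum_h\gamma_h-\rho\gamma_\infty.$$

By duality, quotients of $\mathcal A$ correspond to subspaces $L$, $L_h\supseteq P_hL$ and $L_\infty\supseteq\sum_hA_hL_h$. For a given $L$, the smallest choices maximize $\langle\gamma,\beta\rangle$, with value $N\ell-up-\rho v$. Now apply (B.1). ∎

After a change of basis, which we absorb into the $B_h$, a generic $U$ is the first $r$ columns of the identity. The value Jacobian then has the image in Lemma 9 with $u=r$. Lemmas 7 and 8 give part (a).

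### B.2 Expansion of subspaces

The next lemma uses the count in Reineke (2022, Lemma 3.2), which covers the main case of part (ii).

**Lemma 10.** *For generic maps $G_h:\mathbb C^a\to\mathbb C^c$, the following hold for all subspaces $L,L_h\subseteq\mathbb C^a$.*

*(i) With $H$ maps and $a/c\in\mathcal S$: $\ \sum_h\dim G_hL\ge H\min(1,c/a)\dim L$.*

*(ii) With $m$ maps and $a/c\in\mathcal K_m$: $\ \dim\sum_hG_hL\ge(c/a)\dim L$.*

*(iii) With $H$ maps and $1<c/a\in\mathcal S$: $\ \dim\sum_hG_hL_h\ge\frac{c}{Ha}\sum_h\dim L_h$.*

*Proof.* If $a\le c$ in (i), each map is injective. If $a=Hc$ in (i), or $a=mc$ in (ii), the maps are jointly injective. If $c=ma$ in (ii), or $c=Ha$ in (iii), their images are independent. The claims follow in these cases.

In the remaining cases, consider $\mu$ source subspaces, $\nu$ target subspaces and $m$ maps. The triple $(\mu,\nu,m)$ is $(1,H,H)$, $(1,1,m)$ or $(H,1,H)$ in the three parts. The hypothesis reads $\mu a^2+\nu c^2\le mac$.

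Fix the dimensions of the subspaces, with means $sa$ at the sources and $tc$ at the targets. By concavity, the subspaces form a family of dimension at most

$$\mu a^2s(1-s)+\nu c^2t(1-t).$$

Requiring the maps to send sources into targets imposes $mac\,s(1-t)$ independent linear conditions. If $s>t$, both $s(1-s)$ and $t(1-t)$ are smaller than $s(1-t)$. The family then has dimension smaller than the number of conditions, so generic maps admit no such subspaces. There are finitely many dimension choices. Hence $t\ge s$ always, which is the claim. ∎

### B.3 Evaluating the criterion

Since $\Phi\ge r$, we need only consider $N>r$. Put $\rho=\min\{d-r,H(N-r)\}$.

*Upper bound.* Taking $L=\mathbb C^C$ in (1) gives $NC\le rH\kappa+r\rho$. The bound $\rho\le d-r$ gives $N\le r(d+H\kappa-r)/C$.

Now suppose $Hr<C$. The bounds $\rho\le H(N-r)$ and $H\kappa\le d$ give $N(C-Hr)\le r(d-Hr)$. The space $\Omega=\bigcap_h\ker A_hP_h$ has dimension $C-Hr>0$. Taking $L=\Omega$ gives $v=0$ and $p\le H\ell$, so $N\le Hr$.

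*Lower bound.* Assume regularity and $r<N\le\Phi$. Lemma 10(i) gives

$$p\ge H\kappa\ell/C\ge\ell.\tag{B.3}$$

**Regimes III and IV.** We claim that

$$v\ge r\ell/C\ge\ell/H.\tag{B.4}$$

In III, the products $A_hP_h$ are generic $r\times C$ matrices, so Lemma 10(ii) applies. In IV, Lemma 10(iii) gives $v\ge rp/d$, and (B.3) applies with $H\kappa=d$.

If $\rho=d-r$, then $rp+\rho v\ge\Phi\ell\ge N\ell$. If $\rho=H(N-r)$, then $rp+\rho v\ge r\ell+(N-r)\ell=N\ell$.

**Regimes I and II.** Here $r<k$. If $C\le k$, then $p=H\ell$ and $N\le Hr$, so (1) holds. Assume $C>k$. Then $N\le\Phi$ implies $CN\le rd+r\rho$.

Call a real pair $(x,y)$ *valid* if $x\ell\le rp+yv$ for all $L$. Valid pairs form a convex set that is closed under decreasing $x$ and increasing $y$. By (B.3), the pair $(rd/C,0)$ is valid, and it lies on the line $Cx=rd+ry$. To prove that $(N,\rho)$ is valid, it therefore suffices to find a valid pair on this line with $x\ge N$.

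In II, fix $h$. The maps $A_gP_g$ with $g\ne h$ restrict to $H-1$ generic maps from $\ker P_h\cong\mathbb C^{C-k}$ to $\mathbb C^r$. Lemma 10(ii) gives $\dim(L\cap\ker P_h)\le(C-k)v/r$. Summing over $h$,

$$Hr\ell\le rp+H(C-k)v.$$

So $(Hr,H(C-k))$ is the required pair.

In I, each $P_h$ restricts to a map $\Omega\to\ker A_h$, between spaces of dimensions $C-Hr$ and $k-r$. Every tuple of such maps occurs. To see this, split $\mathbb C^C=\mathbb C^{C-Hr}\oplus(\mathbb C^r)^H$ and $\mathbb C^k=\mathbb C^{k-r}\oplus\mathbb C^r$. Let $A_h$ project onto $\mathbb C^r$, and let $P_h$ be the direct sum of the given map and the $h$-th projection. The restrictions are therefore generic.

Put $N_1=r(d-Hr)/(C-Hr)\ge r$, $L_0=L\cap\Omega$ and $\sigma=\sum_h\dim A_hP_hL$. Then $\dim L_0\ge\ell-\sigma$ and $\sigma\le Hv$. Since $P_hL_0\subseteq P_hL\cap\ker A_h$, rank–nullity and Lemma 10(i) give

$$rp\ge r\sigma+r\sum_h\dim P_hL_0\ge r\sigma+N_1(\ell-\sigma)\ge N_1\ell-H(N_1-r)v.$$

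So $(N_1,H(N_1-r))$ is the required pair. ∎

**An exceptional case.** Take $C=d=768$, $H=12$ and $r=69$. The twelve spaces $\operatorname{im}A_h$ have codimension 5 and meet in a space $I$ of dimension 9. The choice $L=P^{-1}\bigoplus_hA_h^{-1}I$ has $\ell=p=108$ and $v=9$. It violates (1) at $N=128$, although $\lfloor\Phi\rfloor=131$.

## C Proof for Theorem 3

Define

$$f(m)=\min\{md,\ r(m+d-r),\ r(2d-r)\}.$$

This function is concave and nondecreasing, vanishes at $0$, and is constant for $m\ge d$.

For a fixed matrix $M$ of rank $m$ and generic $(U,A)$, we have $\dim MT=f(m)$. Indeed, we may assume that $M$ has $m$ rows. Then $MT$ is all of $\mathbb R^{m\times d}$ if $m\le r$, and otherwise it is a tangent space to the rank-$r$ matrices of that size. The same holds for multiplication on the right.

The theorem is equivalent to the two statements

$$N\le N_Q\iff CN\le f(N),\qquad N\le N_K\iff CN\le f(HN).$$

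*Necessity.* The query derivative depends on $\delta\in T$ only through the $N$ products $x_i^\top\delta$. The key derivative depends only on the $HN$ products $\delta q_{ih}$, where $q_{ih}$ is $(W_Q^h)^\top x_i$ padded with zeros outside block $h$. Their ranks are thus at most $f(N)$ and $f(HN)$.

*Reduction for sufficiency.* Take $W_Q=W_K=I$, generic $x_i$ and generic $(U,A)$. Let $\Pi_h$ be the projection onto block $h$. Then $\sqrt k\,\dot w_{ih}$ equals $\Pi_h\delta^\top x_i$ for queries and $\delta\Pi_hx_i$ for keys.

It suffices to find vectors $z_{ihj}$, with $1\le j\le c_{ih}\le k$ and $\sum_hc_{ih}=C$, such that the $NC$ functionals

$$\delta\mapsto z_{ihj}^\top\dot w_{ih}\tag{C.1}$$

are independent on $T$. Here $c_{ih}=0$ is allowed.

To see this, use clustered inputs with offsets $0,z_{ih1},\dots,z_{ihc_{ih}}$, which takes $H+C+1$ tokens. Let $Z_{ih}$ have columns $z_{ihj}$. Then $\Sigma_{ih}\to Z_{ih}G_{ih}Z_{ih}^\top$, where $G_{ih}$ is the covariance of the indicators of the nonzero offsets. It is positive definite because every token in the cluster has positive weight. By (A.1), the derivative of the $i$-th output tends to

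$$\big[P_h^\top(W_V^h)^\top Z_{ih}\big]_{h=1}^H\ \operatorname{diag}_h(G_{ih})\ \big(z_{ihj}^\top\dot w_{ih}\big)_{h,j}.$$

The first factor is $C\times C$. Each $Z_{ih}$ has independent columns and $c_{ih}\le k$, so suitable $W_V$ and $P$ make this factor the identity. Generic $W_V$ and $P$ therefore make it invertible for all $i$ at once. The limiting Jacobian is onto, hence so is the Jacobian for large finite $t$, and Lemma 7 applies.

We use the Rado–Perfect theorem. Given nonempty sets $E_1,\dots,E_s$ in a finite-dimensional vector space, the largest rank obtained by choosing one vector from each is

$$\min_{I\subseteq[s]}\Big(\dim\operatorname{span}\bigcup_{j\in I}E_j+s-|I|\Big).\tag{C.2}$$

When sets are repeated, a minimizing $I$ contains all copies of a set or none. In particular, we can choose $C$ vectors from each of $N$ sets, all independent, provided any $m$ of the sets span dimension at least $Cm$.

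*Queries.* Offer input $i$ the $d$ coordinates of $x_i^\top\delta$. Up to scale these have the form (C.1), with $k$ belonging to each head. Any $m\le N$ inputs span dimension $f(m)\ge mf(N)/N\ge Cm$. So the required choice exists.

*Keys.* Let $E_{ih}$ be the space of functionals $\delta\mapsto z^\top\delta\Pi_hx_i$ on $T$. Fix a set $J$ of $m\ge1$ inputs. We first show that $k$ choices from each $E_{ih}$ with $i\in J$ can achieve rank at least $\min\{md,f(Hm)\}$.

Let $I\subseteq J\times[H]$ contain $t_h$ pairs from head $h$. Put $\theta=|I|/(Hm)$ and $\mu=\min(m,k)$. The vectors $\Pi_hx_i$ with $(i,h)\in I$ span dimension

$$\sum_h\min(t_h,k)\ge\sum_h\mu t_h/m=\theta H\mu.$$

The corresponding spaces $E_{ih}$ therefore span dimension at least $f(\theta H\mu)\ge\theta f(H\mu)=\theta f(Hm)$. The expression in (C.2) is at least $\theta f(Hm)+(1-\theta)md$, which proves the claim.

Generic choices of the vectors $z$ achieve these ranks for all $J$ at once. Each input now has $d$ candidate functionals, $k$ per head. By concavity, any $m\le N$ inputs span dimension at least $\min\{md,f(Hm)\}\ge Cm$. A second application of (C.2) selects $C$ functionals per input. ∎

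## D Proof for Theorem 4

**(a)** The reachable set $\mathcal R$ at rank $r$ is closed under real scaling and has interior. Hence $\mathcal R+\mathcal R=\mathcal R-\mathcal R$ is a cone containing a neighborhood of zero, so it is the whole space. Since $F$ is linear in $W_V$, rank $2r$ reaches this sum.

**(b)** Apply Lemma 9 with $u=0$ and $E=U$. By (B.4), $dv\ge rd\ell/C\ge N\ell$ and $HNv\ge N\ell$. So $U\mapsto\sum_hB_hUA_hP_h$ is onto.

**(c)** The case $N\le r$ was settled in Appendix B. Otherwise, Theorem 2 forces $k\le r<N\le d$. Since $P$ is invertible, we must solve $B_h\Delta^h=Y_h$ for generic $N\times k$ matrices $Y_h$. Put

$$L_h=B_h^{-1}(\operatorname{col}Y_h),\qquad\dim L_h=d-N+k.$$

For an $r$-plane $\mathcal U$, the condition $\dim(\mathcal U\cap L_h)\ge k$ defines the Schubert variety of the partition with $k$ parts equal to $N-r$.

The *double* of a partition $(\lambda_1,\lambda_2,\dots)$ is $(2\lambda_1,2\lambda_1,2\lambda_2,2\lambda_2,\dots)$. We use the following result (Matszangosz, 2019, Proposition 7.1; see also Fehér & Matszangosz, 2020). If a zero-dimensional Schubert problem on $\mathrm{Gr}(a,\mathbb C^b)$ has $M$ solutions, then its double on $\mathrm{Gr}(2a,\mathbb R^{2b})$ has at least $M$ real solutions for generic real flags.

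Halve $d,C,k,r,N$ and keep $H$. Regularity is unchanged and $\Phi$ is halved. By Theorem 2, the halved problem has a generically surjective Jacobian, so it is solvable for generic complex data.

Each $\Delta^h$ in a solution has rank $k/2$ and columns in the halved $L_h$. Any $(r/2)$-plane containing $\operatorname{col}\Delta$ thus lies in $H$ generic translates of the Schubert variety of $\lambda$, where $\lambda$ has $k/2$ parts equal to $(N-r)/2$. Kleiman's transversality theorem gives $\sigma_\lambda^H\ne0$. By Poincaré duality, one further Schubert condition turns this into a zero-dimensional problem with at least one solution.

Double this problem and forget the further condition. For generic real $L_1,\dots,L_H$, we obtain a real $r$-plane $\mathcal U$ with $\dim(\mathcal U\cap L_h)\ge k$ for every $h$.

It remains to avoid the kernels of the $B_h$. Draw all $B_h$ and $Y_h$ with independent standard Gaussian entries. The flags $\ker B_h\subset L_h$ are independent and rotation invariant. Given $L_1,\dots,L_H$, each $\ker B_h$ is therefore a uniformly random subspace of codimension $k$ in $L_h$.

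Choose $\mathcal U$ from the $L_h$ alone. Almost surely, $(\mathcal U\cap L_h)+\ker B_h=L_h$, so $B_h\mathcal U\supseteq\operatorname{col}Y_h$. This gives a solution whose columns all lie in $\mathcal U$.

The unsolvable pairs $(B,Y)$ thus form a semialgebraic null set, on which some nonzero polynomial vanishes. View that polynomial as a polynomial in $Y$, and apply Lemma 8 to one of its nonzero coefficients. ∎

## E Proofs for Corollary 5 and Theorem 6

*Proof of Corollary 5.* The chain $N_O\le N_Q\le N_K$ follows from the formulas, using $r,C\le d$. The bound $N_V\le\lfloor\Phi\rfloor$ gives $N_V\le N_K$, and monotonicity of $N_K$ extends this to $r>H\kappa$.

If $r<C$, then $N_V\ge r=N_O$. If $r\ge C$, choose $C$ independent rows of $P$ and support $\Delta$ on the corresponding columns. For $N=d$, each $B_h$ is invertible, so these updates reach every target. Hence $N_V\ge d=N_O$.

For $H=1$, all dimensions with $r\le C$ are regular, and the formulas give the two equalities. ∎

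*Proof of Theorem 6.* For the first bound, fix generic weights, readout and adapter factors. Choose $N_Q$ inputs on which a maximal minor of the query Jacobian equals $D\ne0$.

Add $N_V$ inputs with one token per cluster. By (A.2), we can choose their offsets so that a maximal minor of their value Jacobian is $\pi(t)+O(t^Me^{-t})$, with $\pi$ a nonzero polynomial. Their covariances, and hence their query Jacobian, are $O(t^2e^{-t})$.

All entries of the joint Jacobian grow at most polynomially in $t$. The minor formed from both sets of columns is therefore $\pm D\pi(t)+O(t^{M'}e^{-t})$ for some $M'$. It is nonzero for large $t$, and Lemma 7 gives $N_{QV}\ge N_Q+N_V$.

For the second bound, every output–value change has the form

$$\sum_hB_hUA_hP_h+GG',\qquad G\in\mathbb R^{N\times r},\quad G'\in\mathbb R^{r\times C}.$$

Suppose that $N>r$ and these changes contain an open set. By Sard's theorem, the derivative in $(U,A,G,G')$ is onto at some point. At that point choose full-rank matrices $S\in\mathbb R^{(N-r)\times N}$ and $S'\in\mathbb R^{C\times(C-r)}$ with $SG=0$ and $G'S'=0$.

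The surjection $Y\mapsto SYS'$ kills $\dot GG'+G\dot G'$. So the value Jacobian for the data $(SB_h,P_hS')$ is onto, and hence it is onto for generic data of these sizes. Lemmas 7 and 8 give $N-r\le N_V(r,C-r)$. ∎
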